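\documentclass[preprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{axiom}{Axiom}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Red}{\operatorname{Red}}
\newcommand{\Un}{\operatorname{Un}}
\newcommand{\Syn}{\operatorname{Syn}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Explicit Nonnegative Partial Information Decomposition: A Series Formula, Limits of Finite Formulas, and Multivariate Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial Information Decomposition (PID) splits the information that sources carry about a target into redundant, unique, and synergistic atoms. One would like the atoms to be nonnegative, additive over independent systems, continuous, and given by a formula. The two-source decomposition of Bertschinger \emph{et al.} has the first three properties but is defined by an optimization. The explicit formula of Lyu, Clark, and Raviv is additive and continuous, but its synergy can be negative.
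We make three contributions.
First, we show that their redundancy is the first term of a series of conditional mutual informations whose sum meets all four demands. The resulting two-source PID is nonnegative, additive, and satisfies the identity property whenever the total information is finite, and it is continuous on finite alphabets.
Second, we prove that an additive redundancy which is any function of finitely many smooth additive quantities must produce negative atoms. For formulas that use a fixed number of conditionally independent copies of the sources, the unavoidable negativity is exactly one quarter of the total information.
Third, for any number of finite sources we obtain explicit nonnegative, additive, and continuous measures of redundancy, unique information, and synergy of each order. These measures depend on the whole system, and their atoms are not indexed by the redundancy lattice.
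For jointly Gaussian variables with a scalar target, the two-source series sums to the logarithm of a ratio of Gamma functions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Mutual information~\cite{shannon} measures how much a pair of sources $(S_1,S_2)$ says about a target $T$. It does not say how much of this is available from either source, from only one of them, or only from both together. Williams and Beer~\cite{wb} proposed to answer this question with four nonnegative \emph{information atoms}, and called the result a Partial Information Decomposition (PID). Shannon's quantities determine the atoms only up to one free parameter, and at least nineteen ways of fixing it have been proposed~\cite{liardi}.

Entropy and mutual information are nonnegative, additive over independent systems, continuous, and given by explicit formulas. It has been difficult to retain all four features for the atoms. The explicit measures of Williams and Beer and of Barrett~\cite{barrett} are nonnegative but not additive. The pointwise measures~\cite{finn,makkeh} allow negative atoms. Among the nonnegative decompositions examined by Rauh \emph{et al.}~\cite{rauh23}, only that of Bertschinger \emph{et al.} (BROJA)~\cite{broja} is both additive and continuous, and it is defined by a minimization over joint distributions. A closed form for that minimum was recently found for Gaussian systems~\cite{sheelo}.

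Lyu, Clark, and Raviv~\cite{lcr} set out to remove the optimization. They draw a copy of one source that is conditionally independent of the other source given $T$, and they take the mutual information between the two as the redundancy. This formula is additive and continuous, and it has since been developed for Gaussian systems~\cite{lcrgauss}. Its synergy, however, can be negative, as it is in their experiments on the Ising model. It also assigns unique information to two identical noisy sources. This raises the question that we settle here: \emph{can a PID be nonnegative, additive, and continuous without any optimization?}

It can. Let $Z=(S_1,S_2)$, and let $Z'=(S_1',S_2'),Z_1,Z_2,\dots$ be further observations of the sources, drawn independently with the same value of $T$. Our redundancy is
\begin{align}\label{eq:intro}
\Red(S_1,S_2\to T)=\sum_{\ell=0}^{\infty} I(S_1;S_2'\mid Z_1,\dots,Z_\ell).
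\end{align}
The term $\ell=0$ is the formula of Ref.~\cite{lcr}.

We prove three groups of results.
\textit{(i)} Whenever $I(Z;T)<\infty$, all four atoms induced by~\eqref{eq:intro} are sums of conditional mutual informations. They are nonnegative and additive, they satisfy the identity property, and on finite alphabets they are continuous (Theorem~\ref{thm:main}). To our knowledge, no optimization-free PID with these properties has been published.
\textit{(ii)} No function of finitely many smooth additive quantities, such as entropies of copied variables, gives a nonnegative additive PID (Theorem~\ref{thm:finite}). For formulas built from a fixed number of copies given $T$, we find the exact amount of negativity that is forced (Theorem~\ref{thm:quarter}).
\textit{(iii)} For any number of finite sources, iterating the construction gives nonnegative, additive, and continuous atoms from which the information of every subset of sources is recovered by summation (Theorem~\ref{thm:multi}). As in Ref.~\cite{lcr}, we leave the redundancy lattice to do so. The atoms depend on the whole system, which is unavoidable.

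Section~\ref{sec:framework} fixes the axioms. Section~\ref{sec:series} presents the series, and Section~\ref{sec:finite} the limits of finite formulas. Section~\ref{sec:multi} treats many sources. Section~\ref{sec:cases} compares measures and sums the series in examples, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

\section{Partial Information Decomposition Framework}\label{sec:framework}

A \emph{system} is the joint distribution $P$ of the sources and the target. All variables take values in standard Borel spaces, and we assume that $I(Z;T)<\infty$, where $Z$ is the tuple of all sources. A system is \emph{finite} if all its alphabets are finite. Logarithms are in base~2.

A two-source PID assigns four numbers to a system:
\[
\Red(S_1,S_2\to T),\quad \Un(S_1\to T|S_2),\quad \Un(S_2\to T|S_1),\quad \Syn(S_1,S_2\to T).
\]
We abbreviate them by $\Red$, $\Un_1$, $\Un_2$, and $\Syn$. The following axioms are the two-source form of the framework of Ref.~\cite{wb}.

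\begin{axiom}[Consistency]\label{ax:sum}
$I(S_i;T)=\Red+\Un_i$ for $i=1,2$, and $I(Z;T)=\Red+\Un_1+\Un_2+\Syn$.
\end{axiom}

Hence any choice of $\Red$ determines the other three atoms.

\begin{axiom}[Commutativity]\label{ax:sym}
$\Red(S_1,S_2\to T)=\Red(S_2,S_1\to T)$.
\end{axiom}

\begin{axiom}[Monotonicity and self-redundancy]\label{ax:mon}
$\Red(S_1,S_2\to T)\le I(S_1;T)$, with equality if $S_1$ is a function of $S_2$.
\end{axiom}

\begin{axiom}[Nonnegativity]\label{ax:pos}
All four atoms are nonnegative.
\end{axiom}

The \emph{product} $P\otimes\bar P$ of two systems has sources $(S_i,\bar S_i)$ and target $(T,\bar T)$, where the barred variables are independent of the unbarred ones. A function $h$ of systems is \emph{additive} if $h(P\otimes\bar P)=h(P)+h(\bar P)$. Three further properties are commonly requested~\cite{harder,broja,rauh23}.

\begin{property}[Additivity]\label{pr:add}
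Every atom is additive.
\end{property}

\begin{property}[Continuity]\label{pr:cont}
On any fixed finite alphabets, every atom is a continuous function of $P$.
\end{property}

\begin{property}[Identity]\label{pr:id}
If $T=(S_1,S_2)$, then $\Red=I(S_1;S_2)$.
\end{property}

\begin{remark}
The axioms of Ref.~\cite{lcr} include neither $\Syn\ge0$ nor the equality clause of Axiom~\ref{ax:mon}. The formula given there satisfies the remaining requirements above.
\end{remark}

\section{Two-Source PID: An Explicit Series}\label{sec:series}

We call $Z_1,Z_2,\dots$ \emph{copies of $Z$ given $Y$} if, conditionally on $Y$, the variables $Z,Z_1,Z_2,\dots$ are independent and identically distributed. We write $Z^\ell=(Z_1,\dots,Z_\ell)$, with $Z^0$ empty.

The starting point is that repeated observations eventually reveal everything that the sources can say about the target. The following form of this fact is standard in Bayesian sequential prediction (see, e.g., Ref.~\cite{haussler}). We prove it in Appendix~\ref{app:lemma}. The extra variable $V$ is needed only in Section~\ref{sec:multi}.

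\begin{lemma}[Exhaustion]\label{lem:exhaust}
Suppose that $I(Z;Y,V)<\infty$, and let $Z_1,Z_2,\dots$ be copies of $Z$ given $(Y,V)$. Then for every function $X$ of $Z$,
\[
I(X;Y\mid V)=\sum_{\ell=0}^\infty I(X;Z_{\ell+1}\mid V,Z^\ell).
\]
\end{lemma}

Let $Z'=(S_1',S_2'),Z_1,Z_2,\dots$ be copies of $Z=(S_1,S_2)$ given $T$. By Lemma~\ref{lem:exhaust},
\[
I(Z;T)=\sum_{\ell\ge0}I(Z;Z'\mid Z^\ell).
\]
In $I(Z;T)$ the sources appear on one side only. The chain rule can then split off $S_1$ or $S_2$, but not both at once. In $I(Z;Z'\mid Z^\ell)$ the sources appear on both sides. We may split off $S_1$ on the left and $S_2'$ on the right, which cuts each term into four nonnegative pieces.

\begin{definition}[Series decomposition]\label{def:series}
The atoms are
\begin{align*}
\Red&=\sum_{\ell\ge0}I(S_1;S_2'\mid Z^\ell), &
\Un_1&=\sum_{\ell\ge0}I(S_1;S_1'\mid S_2',Z^\ell),\\
\Un_2&=\sum_{\ell\ge0}I(S_2;S_2'\mid S_1,Z^\ell), &
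\Syn&=\sum_{\ell\ge0}I(S_2;S_1'\mid S_1,S_2',Z^\ell).
\end{align*}
\end{definition}

We denote the terms of the first series by $r_\ell=I(S_1;S_2'\mid Z^\ell)$. For a finite system, $r_\ell$ is a finite sum, computed from the distribution
\[
\Pr(S_1=s_1,\,S_2'=s_2,\,Z^\ell=z^\ell)=\sum_t P(t)\,P(s_1|t)\,P(s_2|t)\prod_{i=1}^{\ell}P(z_i|t).
\]
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every two-source system with $I(Z;T)<\infty$, the four series in Def.~\ref{def:series} converge. They satisfy Axioms~\ref{ax:sum}--\ref{ax:pos} and Properties~\ref{pr:add}--\ref{pr:id}.
\end{theorem}

The first term $r_0=I(S_1;S_2')$ is the redundancy of Ref.~\cite{lcr}. Up to sign, it is also the signal-similarity term used in neural coding~\cite{pola}. The next proposition, proved in Appendix~\ref{app:props}, bounds what the later terms add.

\begin{proposition}[Truncation]\label{prop:trunc}
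For every $L\ge0$,
\[
0\le \Red-\sum_{\ell<L}r_\ell\le I(Z;T\mid Z^L).
\]
If $T$ is discrete, the right-hand side is at most $H(T)/(L+1)$. If $T$ is a function of $Z$, or $Z$ is a function of $T$, then $\Red=r_0$.
\end{proposition}

Thus the series agrees with Ref.~\cite{lcr} on every deterministic logic gate. In general, the synergy of Ref.~\cite{lcr} equals $\Syn-\sum_{\ell\ge1}r_\ell$. It is negative exactly when the omitted redundancy exceeds the synergy of Def.~\ref{def:series}.

The series can also be characterized without writing it down. For a finite system, let $P^z$ be the system that remains after one observation $z$ has been made:
\[
P^z(s_1,s_2,t)=P(t|z)\,P(s_1,s_2|t).
\]
It has the same channel from $T$ to the sources, and an updated distribution of $T$. The following is also proved in Appendix~\ref{app:props}.

\begin{proposition}[Recursion]\label{prop:rec}
On finite systems, $\Red$ is the only function $F$ that satisfies $0\le F\le I(Z;T)$ and
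\begin{align}\label{eq:rec}
F(P)=r_0(P)+\sum_zP(z)\,F(P^z).
\end{align}
\end{proposition}

In other words, the formula of Ref.~\cite{lcr} is the amount of redundancy that one observation uses up. The series is the amount available in total.

\section{Limitations of Finite Formulas}\label{sec:finite}

One may hope that a better choice of finitely many terms would do the work of the series. We show that it cannot. In this section all systems are finite, $\Red$ is an arbitrary candidate redundancy, and the other atoms are defined from it by Axiom~\ref{ax:sum}.

\begin{definition}[Negativity]
The \emph{negativity} of a redundancy measure is the least $c\in[0,\infty]$ such that all four atoms are at least $-c\,I(Z;T)$ on every finite system. It is $\infty$ if no finite $c$ has this property.
\end{definition}

Axiom~\ref{ax:pos} says that the negativity is zero.

\subsection{Functions of finitely many additive quantities}

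Call an additive function of systems \emph{smooth} if it is twice continuously differentiable on the strictly positive distributions of three binary variables. Examples are the Shannon entropy and the R\'enyi entropies (of finite order) of any subset of the variables. One may also first adjoin finitely many conditionally independent copies, each given any of the variables constructed so far.

\begin{theorem}\label{thm:finite}
Let $h_1,\dots,h_m$ be smooth additive functions, and let $f:\mathbb R^m\to\mathbb R$ be arbitrary. If $\Red=f(h_1,\dots,h_m)$ is additive, then its negativity is at least $(\sqrt2-1)/4$.
\end{theorem}

No regularity of $f$ is assumed, so minima, ratios, and case distinctions are allowed. The proof is in Appendix~\ref{app:finite}. It first shows that additivity forces $f$ to act linearly, which makes $\Red$ smooth. Near independence the four atoms are then quadratic forms. If all four were nonnegative, they would constitute a joint measurement of two noncommuting projections. That this is impossible is familiar from quantum measurement theory~\cite{busch}.

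\subsection{Formulas with a fixed number of copies}

For copies given the target, as used in Ref.~\cite{lcr}, the exact constant can be found. An \emph{$L$-copy formula} is an arbitrary function of the joint entropies of all subsets of the following $2L+1$ variables: $T$, and the two components of each of $L$ copies of $Z$ given $T$.

\begin{theorem}\label{thm:quarter}
For every $L\ge1$, each additive $L$-copy formula has negativity at least $1/4$. The value $1/4$ is attained by the one-copy formula
\[
\Red=\tfrac12I(S_1;T)+\tfrac12I(S_2;T)-\tfrac14I(Z;T).
\]
\end{theorem}

The proof, in Appendix~\ref{app:quarter}, constructs pairs of systems in which all these entropies coincide but the axioms require different redundancies. So no fixed number of copies improves on a single copy in the worst case, while the infinite series has negativity zero. This is compatible with Proposition~\ref{prop:trunc}. A truncation has small absolute error, but on weakly informative systems that error is comparable to $I(Z;T)$.

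\section{Derived Measures for Multivariate Systems}\label{sec:multi}

Now let $Z=(S_1,\dots,S_N)$, where $N\ge2$ and all alphabets are finite. Write $S_A=(S_i)_{i\in A}$ for $A\subseteq[N]$. The redundancy lattice leads to well-known inconsistencies when $N\ge3$~\cite{rauh14,lcr,lcrimp}. For this reason Ref.~\cite{lcr} defines multivariate measures without it, but the synergy measures given there can again be negative. We obtain nonnegative ones by repeating the step that produced Def.~\ref{def:series}.

\begin{definition}[Splitting]\label{def:split}
A \emph{cell} is a pair $(Y,V)$ of finite variables that are jointly distributed with $Z$. Its \emph{weight} is $I(Z;Y\mid V)$. To \emph{split} a cell by $A\subseteq[N]$, take copies $Z_1,Z_2,\dots$ of $Z$ given $(Y,V)$, and let $Z_{j,A}$ be the components of $Z_j$ indexed by $A$. Replace the cell by the following cells, for all $\ell\ge0$:
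\begin{align*}
\text{inner cells:}\quad&\bigl(Z_{\ell+1,A},\ (V,Z^\ell)\bigr),\\
\text{outer cells:}\quad&\bigl(Z_{\ell+1},\ (V,Z^\ell,Z_{\ell+1,A})\bigr).
\end{align*}
\end{definition}

\begin{definition}[Multivariate atoms]\label{def:multi}
List the nonempty proper subsets of $[N]$ as $A_1,\dots,A_M$. Start from the cell with $Y=T$ and constant $V$. Split it by $A_1$, split every resulting cell by $A_2$, and continue up to $A_M$. Label each final cell by the family $\cJ$ of those $A_j$ at whose step an inner cell was taken. Let $\Pi(\cJ)$ be the total weight of the final cells with label $\cJ$, averaged over the $M!$ orders of the list.
\end{definition}

Each $\Pi(\cJ)$ is thus an explicit multiple series of conditional mutual informations. The following theorem is proved in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:multi}
For finite systems with $N\ge2$ sources, the following hold.
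\begin{enumerate}
\item[(a)] The atoms $\Pi(\cJ)$ are nonnegative, and for every nonempty $A\subsetneq[N]$,
\[
\sum_{\cJ}\Pi(\cJ)=I(Z;T),\qquad \sum_{\cJ\ni A}\Pi(\cJ)=I(S_A;T).
\]
\item[(b)] The atoms are additive and continuous. Permuting the sources permutes the labels accordingly.
\item[(c)] For $N=2$, the atoms are those of Def.~\ref{def:series}.
\item[(d)] If every $I(S_A;T)$ is either $0$ or $I(Z;T)$, as in a perfect secret sharing scheme, then all the weight lies on the family of sets $A$ with $I(S_A;T)=I(Z;T)$.
\end{enumerate}
\end{theorem}

By (b) and (d), in a product of perfect secret sharing schemes each secret is assigned to its own access structure. We now collect atoms into measures.

\begin{definition}[Multivariate measures]\label{def:measures}
The redundancy $\Red(S_1,\dots,S_N\to T)$ is the sum of $\Pi(\cJ)$ over the families that contain every singleton. The unique information $\Un(S_i\to T|S_{[N]\setminus i})$ is the sum over the families that contain $\{i\}$ but not $[N]\setminus i$. For $1\le K<N$, the $K$-th order effect $\SE_K$ is the sum over the families whose smallest member has size $K$. Finally, $\SE_N=\Syn(S_1,\dots,S_N\to T)=\Pi(\emptyset)$.
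\end{definition}

\begin{corollary}\label{cor:multi}
These measures are nonnegative, additive, continuous, and unaffected by the order in which the sources are listed. They satisfy $\sum_{K=1}^N\SE_K=I(Z;T)$ and
\begin{align*}
\Red(S_1,\dots,S_N\to T)&\le\min_iI(S_i;T),\\
\Un(S_i\to T|S_{[N]\setminus i})&\le\min\{I(S_i;T),\,I(S_i;T\mid S_{[N]\setminus i})\},\\
\Syn(S_1,\dots,S_N\to T)&\le\min_{A\subsetneq[N]}I(Z;T\mid S_A),\\
\max_{|A|\le K}I(S_A;T)\le\sum_{k\le K}\SE_k&\le\sum_{|A|\le K}I(S_A;T).
\end{align*}
\end{corollary}

The second and third bounds imply those required in Axioms~5 and~6 of Ref.~\cite{lcr}. We do not claim the monotonicity clauses of those axioms, which compare different systems.

\begin{remark}\label{rem:price}
Two things are given up when $N\ge3$. First, a label $\cJ$ need not be closed under taking supersets, so the atoms are not indexed by antichains. Second, summing atoms does not in general reproduce the decomposition of a subsystem.

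The second loss cannot be avoided, by the example of Ref.~\cite{rauh14}. Let $S_1,S_2$ be independent uniform bits, $S_3=S_1\oplus S_2$, and $T=Z$. Then $\sum_iI(S_i;T)=3>2=I(Z;T)$. Any atoms satisfying (a) must therefore put weight on a family with two singletons, whereas every pair of sources has zero redundancy on its own.
\end{remark}

\section{Comparison and Case Studies}\label{sec:cases}

\subsection{Comparison with existing measures}

Table~\ref{tab:compare} compares two-source measures. Its last row shows a property that our measure lacks: the series uses the joint distribution of the sources, and not only the two source--target marginals.

\begin{table}[htbp]
\caption{\label{tab:compare}Properties of the two-source measures of Williams and Beer~\cite{wb}, Barrett~\cite{barrett}, Harder \emph{et al.}~\cite{harder}, James \emph{et al.}~\cite{james}, BROJA~\cite{broja}, Lyu \emph{et al.}~\cite{lcr}, and Def.~\ref{def:series}. For the earlier measures, see Refs.~\cite{rauh23,lcr}.}
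\begin{ruledtabular}
\begin{tabular}{lccccccc}
 & WB & MMI & Harder & dep & BROJA & Exp & Series\\ \hline
All atoms nonnegative & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark & & \checkmark\\
Additivity & & & & & \checkmark & \checkmark & \checkmark\\
Continuity & \checkmark & \checkmark & & \checkmark & \checkmark & \checkmark & \checkmark\\
Identity & & & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
No optimization over distributions & \checkmark & \checkmark & & & & \checkmark & \checkmark\\
$\Red$ fixed by the $(S_i,T)$ marginals & \checkmark & \checkmark & \checkmark & & \checkmark & \checkmark & \\
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Erasure sources}

Let $T$ be a uniform bit. Let each source show either $T$ or an erasure symbol, with an erasure pattern that is independent of $T$. Suppose that $S_1$ shows $T$ with probability $a$, that $S_2$ does so with probability $b$, and that at least one does so with probability $d>0$.

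With probability $(1-d)^\ell$ the first $\ell$ copies are blank, and otherwise they reveal $T$. Hence $r_\ell=(1-d)^\ell ab$, and
\[
\Red=\frac{ab}{d},\qquad \Un_1=\frac{a(d-b)}{d},\qquad \Un_2=\frac{b(d-a)}{d},\qquad \Syn=\frac{(d-a)(d-b)}{d}.
\]
For identical sources, $a=b=d$ and all the information is redundant. The first term alone gives redundancy $d^2$ and synergy $-d(1-d)$. BROJA gives redundancy $\min\{a,b\}$, so the series is a different decomposition.

\subsection{Gaussian systems}

Let $(S_1,S_2,T)$ be jointly Gaussian vectors with $\operatorname{Cov}(T)=\mathbf 1$, the identity matrix. Define
\[
J_i=\operatorname{Cov}(T|S_i)^{-1}-\mathbf 1,\qquad J=\operatorname{Cov}(T|Z)^{-1}-\mathbf 1.
\]
The following is proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:gauss}
If $0<I(Z;T)<\infty$, then
\[
\Red=\frac12\sum_{\ell\ge0}\log\frac{\det(\mathbf 1+\ell J+J_1)\,\det(\mathbf 1+\ell J+J_2)}{\det(\mathbf 1+\ell J)\,\det(\mathbf 1+\ell J+J_1+J_2)}.
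\]
For a scalar target, this equals
\[
\Red=\frac12\log\frac{\Gamma\bigl(\frac1J\bigr)\,\Gamma\bigl(\frac{1+J_1+J_2}{J}\bigr)}{\Gamma\bigl(\frac{1+J_1}{J}\bigr)\,\Gamma\bigl(\frac{1+J_2}{J}\bigr)}.
\]
\end{proposition}

For example, let $S_i=T+\xi_i$, where the noises are independent of $T$ and have unit variance and correlation $\rho$. Then $J_1=J_2=1$ and $J=2/(1+\rho)$. Table~\ref{tab:gauss} shows the result. As the two sources become identical, the redundancy rises to the total information and the synergy falls to zero.

\begin{table}[htbp]
\caption{\label{tab:gauss}Two Gaussian observations of a scalar target with noise correlation $\rho$, in bits.}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$\rho$ & $\Red$ (series) & $\Syn$ (series) & $\Red$ (Ref.~\cite{lcr}) & $\Syn$ (Ref.~\cite{lcr})\\ \hline
$0$ & $\frac12\log\frac{\pi}{2}\approx0.326$ & $0.118$ & $0.208$ & $0$\\
$1/2$ & $\frac12\log\frac{5\sqrt2}{4}\approx0.411$ & $0.022$ & $0.208$ & $-0.181$\\
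$1$ & $\frac12$ & $0$ & $0.208$ & $-0.292$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Contributions}

A two-source PID can be nonnegative, additive, continuous, and free of optimization at the same time. Conditionally independent copies suffice to build it, provided that infinitely many are used. With any fixed number of copies given the target, additivity forces a negativity of at least $1/4$. The same construction gives nonnegative measures for any number of finite sources.

\subsection{Limitations and Future Work}

The series does not have every property that has been proposed. In particular, enlarging the sources can lower the redundancy. Let $T$ and $W$ be independent uniform bits, and let $Q$ be $T$ erased with probability $1/2$. Then $\Red(Q,Q\to T)=1/2$. For the sources $(Q,W)$ and $(Q,W\oplus T)$, however, Proposition~\ref{prop:trunc} gives $\Red=r_0=1/4$. BROJA does not have this defect. We do not know whether an optimization-free PID can be nonnegative, additive, and continuous, and also monotone under enlarging the sources.

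For many sources, the number of nested summations in Def.~\ref{def:multi} is $2^N-2$, so the construction is explicit but not efficient. Finding a simpler series for the measures of Def.~\ref{def:measures} is a natural next step.

\appendix

\section{Proof of Lemma~\ref{lem:exhaust}}\label{app:lemma}

\begin{proof}
Since $X-(Y,V)-Z^\infty$ is a Markov chain, all terms below are bounded by $I(Z;Y,V)<\infty$. By the chain rule, the sum of the first $L$ terms of the series is
\[
I(X;V,Z^L)-I(X;V).
\]
Mutual information is continuous along increasing sequences of observations~\cite{pw}, so $I(X;V,Z^L)\to I(X;V,Z^\infty)$. It remains to show that $I(X;V,Z^\infty)=I(X;Y,V)$.

Let $\Theta$ be the conditional distribution of $Z$ given $(Y,V)$, regarded as a random variable. Apply the strong law of large numbers, conditionally on $(Y,V)$, to the sets of a countable generating algebra. This shows that $\Theta$ is almost surely a function of $Z^\infty$. Moreover, $\Theta$ is a function of $(Y,V)$, and $X$ is independent of $(Y,V)$ given $\Theta$. Data processing now gives
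\[
I(X;Y,V)=I(X;\Theta)\le I(X;V,Z^\infty)\le I(X;Y,V).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Denote the $\ell$-th terms of $\Red,\Un_1,\Un_2,\Syn$ by $r_\ell,u_\ell,v_\ell,w_\ell$. We use two symmetries. The triple $(Z,Z',Z^\ell)$ has the same distribution as $(Z,Z_{\ell+1},Z^\ell)$, and also as $(Z',Z,Z^\ell)$.

\emph{Convergence and Axioms~\ref{ax:sum} and~\ref{ax:pos}.}
All terms are nonnegative. The chain rule gives
\begin{align}
I(S_1;Z'\mid Z^\ell)&=r_\ell+u_\ell,\label{eq:c1}\\
I(S_2;Z'\mid Z^\ell)=I(Z;S_2'\mid Z^\ell)&=r_\ell+v_\ell,\label{eq:c2}\\
I(S_2;Z'\mid S_1,Z^\ell)&=v_\ell+w_\ell,\label{eq:c3}
\end{align}
where the first equality in~\eqref{eq:c2} exchanges $Z$ and $Z'$. Adding~\eqref{eq:c1} and~\eqref{eq:c3},
\begin{align}\label{eq:c4}
I(Z;Z'\mid Z^\ell)=r_\ell+u_\ell+v_\ell+w_\ell.
\end{align}
Apply Lemma~\ref{lem:exhaust} with $Y=T$, constant $V$, and $X=S_1$, $S_2$, or $Z$. The sums over $\ell$ of~\eqref{eq:c1}, \eqref{eq:c2}, and~\eqref{eq:c4} are then $I(S_1;T)$, $I(S_2;T)$, and $I(Z;T)$, respectively.

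\emph{Axiom~\ref{ax:sym}.}
Exchanging $Z$ and $Z'$ gives $r_\ell=I(S_2;S_1'\mid Z^\ell)$.

\emph{Axiom~\ref{ax:mon}.}
The inequality is $\Un_1\ge0$. If $S_1$ is a function of $S_2$, then $S_1'$ is a function of $S_2'$, so every $u_\ell$ vanishes.

\emph{Property~\ref{pr:add}.}
In a product system, the distribution of $(Z,\bar Z)$ given $(T,\bar T)$ is the product of the two conditional distributions. Hence $(T,Z,Z',Z^\infty)$ is independent of its barred counterpart. Conditional mutual information is additive over independent families, so each term is additive.

\emph{Property~\ref{pr:id}.}
If $T=Z$, all copies equal $Z$. Then $r_0=I(S_1;S_2)$, and $r_\ell=0$ for $\ell\ge1$.

\emph{Property~\ref{pr:cont}.}
The distribution of $(Z,Z',Z^\ell)$ is a sum over $t$ of expressions
\[
P(t)P(z|t)P(z'|t)\prod_{i\le\ell}P(z_i|t).
\]
Each is continuous where $P(t)>0$ and is bounded by $P(t)$, so it is continuous everywhere. Thus every term of the four series is continuous. Each atom is a sum of nonnegative continuous functions, and is therefore lower semicontinuous. Each atom also equals the continuous function $I(Z;T)$ minus the other three atoms, and is therefore upper semicontinuous.
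\end{proof}

\section{Proofs of Propositions~\ref{prop:trunc}, \ref{prop:rec}, and~\ref{prop:gauss}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Put $R_\ell=I(Z;T\mid Z^\ell)=I(Z;T)-I(Z;Z^\ell)$. By~\eqref{eq:c4},
\[
R_\ell-R_{\ell+1}=I(Z;Z'\mid Z^\ell)\ge r_\ell\ge0.
\]
Summing over $\ell\ge L$ gives the first claim. Since $R_\ell$ is nonincreasing,
\[
(L+1)R_L\le\sum_{\ell=0}^LI(Z_{\ell+1};T\mid Z^\ell)=I(Z^{L+1};T)\le H(T).
\]
If $T$ is a function of $Z$, then $Z_1$ determines $T$. If $Z$ is a function of $T$, then $Z_1=Z$. In both cases $R_1=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Given $Z_1=z$, the target and the remaining copies are distributed as in the system $P^z$. Hence $r_{\ell+1}(P)=\sum_zP(z)r_\ell(P^z)$, and $\Red$ satisfies~\eqref{eq:rec}. It satisfies the bounds by Theorem~\ref{thm:main}.

Conversely, let $F$ satisfy the hypotheses. Iterating~\eqref{eq:rec} $L$ times shows that $F(P)-\sum_{\ell<L}r_\ell(P)$ is the expectation of $F$ on the system conditioned on $Z^L$. This lies between $0$ and $R_L$, and $R_L\to0$.
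\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Each conditionally independent observation of $S_1$, $S_2$, or $Z$ adds $J_1$, $J_2$, or $J$ to the inverse of the posterior covariance of $T$. Since $S_1$ is independent of $(S_2',Z^\ell)$ given $T$,
\[
r_\ell=I(S_1;T\mid Z^\ell)-I(S_1;T\mid S_2',Z^\ell).
\]
Writing both terms as log-determinants gives the first formula. For the second, divide each factor by $J$ and use the identity
\[
\prod_{\ell\ge0}\frac{(\ell+\alpha)(\ell+\beta)}{(\ell+\gamma)(\ell+\delta)}=\frac{\Gamma(\gamma)\Gamma(\delta)}{\Gamma(\alpha)\Gamma(\beta)}.
\]
It holds for positive parameters with $\alpha+\beta=\gamma+\delta$, by Euler's product for $\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
Let $h=(h_1,\dots,h_m)$, and suppose that the negativity $c$ is finite. Since $\Red$ and $\Un_1$ are at least $-c\,I(Z;T)$,
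\begin{align}\label{eq:bounded}
|\Red|\le(1+c)\,I(Z;T).
\end{align}
Let $\Omega$ be the set of strictly positive distributions of three binary variables.

\textbf{Step 1: $\Red$ is twice continuously differentiable on $\Omega$.}
The differences $h(P)-h(Q)$, over all finite systems $P$ and $Q$, form an additive subgroup $G$ of $\mathbb R^m$. Define
\[
\varphi\bigl(h(P)-h(Q)\bigr)=\Red(P)-\Red(Q).
\]
This is well defined. Indeed, if $h(P)-h(Q)=h(P')-h(Q')$, then $P\otimes Q'$ and $P'\otimes Q$ have the same $h$, and hence the same redundancy. By additivity, $\varphi:G\to\mathbb R$ is a group homomorphism.

Let $E\subseteq\mathbb R^m$ be the span of all directional derivatives of $h$ at points of $\Omega$. Since $\Omega$ is convex, $h(P)-h(Q)\in E$ for all $P,Q\in\Omega$. Choose points $P_1,\dots,P_k\in\Omega$ and directions $\xi_1,\dots,\xi_k$ whose directional derivatives form a basis of $E$. By the inverse function theorem, the vectors
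\[
\sum_{j=1}^k\bigl[h(P_j+x_j\xi_j)-h(P_j)\bigr],\qquad x\in\mathbb R^k\text{ small},
\]
cover a neighborhood of $0$ in $E$. They belong to $G$, so $E\subseteq G$. By~\eqref{eq:bounded}, $\varphi$ is bounded on this neighborhood. An additive function on $E$ that is bounded near $0$ is linear. Fixing $P_0\in\Omega$, we conclude that on $\Omega$ the function
\[
\Red(P)=\Red(P_0)+\varphi\bigl(h(P)-h(P_0)\bigr)
\]
is an affine function of $h(P)$. This proves the claim.

\textbf{Step 2: Expansion near independence.}
Let all variables take the values $\pm1$, and put
\[
\nu(s_1,s_2)=\tfrac14\bigl(1+s_1s_2/\sqrt2\bigr).
\]
In $L^2(\nu)$, the coordinate functions $s_1$ and $s_2$ are unit vectors with mean zero, at an angle of $\pi/4$. For small $g$ in the plane that they span, define the system
\[
P_g(z,t)=\tfrac12\nu(z)\bigl(1+t\,g(z)\bigr).
\]
We have $\mathbb E_\nu[g|S_i]=\langle g,s_i\rangle s_i$. With $\kappa=1/(2\ln2)$, it follows that up to $o(\|g\|^2)$,
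\[
I(Z;T)=\kappa\|g\|^2,\qquad I(S_i;T)=\kappa\langle g,s_i\rangle^2.
\]
By Step~1 and~\eqref{eq:bounded}, $\Red(P_g)=\kappa\,q(g)+o(\|g\|^2)$ for some quadratic form $q$. The leading terms of the four atoms, divided by $\kappa$, are therefore
\begin{align*}
q_{\Red}(g)&=q(g),\\
q_{\Un_i}(g)&=\langle g,s_i\rangle^2-q(g),\\
q_{\Syn}(g)&=\|g\|^2-\langle g,s_1\rangle^2-\langle g,s_2\rangle^2+q(g).
\end{align*}
Each of these is at least $-c$ on unit vectors.

\textbf{Step 3: Four test directions.}
Let $e_\theta$ be the unit vector at angle $\theta$, with the angle measured so that $s_1=e_{\pi/8}$ and $s_2=e_{-\pi/8}$. The pairs $(e_0,e_{\pi/2})$ and $(e_{-\pi/4},e_{\pi/4})$ are both orthonormal bases, so the sum of $q$ over either pair is the trace of $q$. Thus $q$ cancels in the following sum:
\begin{align*}
-4c&\le q_{\Red}(e_{\pi/2})+q_{\Syn}(e_0)+q_{\Un_1}(e_{-\pi/4})+q_{\Un_2}(e_{\pi/4})\\
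&=1-2\cos^2\tfrac\pi8+2\cos^2\tfrac{3\pi}8=1-\sqrt2.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:quarter}}\label{app:quarter}

\begin{proof}
The displayed formula is additive. Its atoms are at least $-\frac14I(Z;T)$, because $0\le I(S_i;T)\le I(Z;T)$. It remains to prove the lower bound. We may assume that $L\ge2$ and that the negativity $c$ is finite. Let $h$ be the vector of entropies on which the formula depends.

\textbf{Step 1: Four systems.}
Let $T$ and $W$ be independent uniform bits. With probability $1-\delta$, independently of $(T,W)$, both sources show an erasure symbol. Otherwise $(S_1,S_2)$ is given by
\[
\mathsf A_\delta:\ (T,\,T),\qquad \mathsf B_\delta:\ (W,\,W\oplus T),\qquad \mathsf C_\delta:\ (T,\,0),\qquad \mathsf D_\delta:\ (W,\,(W,T)).
\]
In each system $I(Z;T)=\delta$. Put
\[
\gamma(\delta)=\Red(\mathsf A_\delta)+\Red(\mathsf B_\delta)-\Red(\mathsf C_\delta)-\Red(\mathsf D_\delta).
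\]
By Axiom~\ref{ax:sum},
\begin{align}\label{eq:gap}
\gamma(\delta)-\delta=\Syn(\mathsf A_\delta)+\Red(\mathsf B_\delta)+\Un_2(\mathsf C_\delta)+\Un_1(\mathsf D_\delta)\ge-4c\delta.
\end{align}

\textbf{Step 2: Their entropies.}
Consider a subset of the variables in which $i$ copies contribute only their first component, $j$ copies only their second, and $k$ copies both. Its entropy is
\[
iH(S_1|T)+jH(S_2|T)+kH(Z|T)+\eta.
\]
Here $\eta=H(T)$ if the subset contains $T$. Otherwise $\eta$ is the mutual information between the subset and $T$.

Let $H_2$ be the binary entropy function. The three conditional entropies all equal $H_2(\delta)$ in $\mathsf A_\delta$ and $\mathsf C_\delta$, and they all equal $H_2(\delta)+\delta$ in $\mathsf B_\delta$ and $\mathsf D_\delta$. With $x=1-\delta$, the mutual informations in $\mathsf A_\delta,\mathsf B_\delta,\mathsf C_\delta,\mathsf D_\delta$ are
\[
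1-x^{i+j+k},\qquad 1-x^k,\qquad 1-x^{i+k},\qquad 1-x^{j+k}.
\]
Hence every entry of the vector
\[
\Delta(\delta)=h(\mathsf A_\delta)+h(\mathsf B_\delta)-h(\mathsf C_\delta)-h(\mathsf D_\delta)
\]
is either $0$ or $-x^k(1-x^i)(1-x^j)$, where $i+j+k\le L$. So $\Delta(\delta)$ is a polynomial in $\delta$ that involves only the powers $\delta^2,\dots,\delta^L$.

\textbf{Step 3: Two systems with identical entropies.}
Fix distinct rationals $\delta_1,\dots,\delta_{L-1}\in(0,1)$. For rational $\delta\in(0,1)$, solve the nonsingular Vandermonde system
\[
\sum_{n}\lambda_n\delta_n^{\,p}=\delta^{p},\qquad p=2,\dots,L.
\]
The solutions $\lambda_n$ are rational, and they are $O(\delta^2)$ as $\delta\to0$. By Step~2, $\Delta(\delta)=\sum_n\lambda_n\Delta(\delta_n)$.

Clear the denominators in this identity, and move every term with a negative coefficient to the other side. Since $h$ is additive, the result states that two finite products of our systems have the same $h$. They therefore have the same redundancy. By additivity of $\Red$,
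\[
\gamma(\delta)=\sum_n\lambda_n\gamma(\delta_n)=O(\delta^2).
\]
Dividing~\eqref{eq:gap} by $\delta$ and letting $\delta\to0$ gives $c\ge1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi} and Corollary~\ref{cor:multi}}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For $B\subseteq[N]$, call $I(S_B;Y\mid V)$ the \emph{$B$-weight} of the cell $(Y,V)$. The weight of a cell is its $[N]$-weight. Splitting by $A$ has two properties.

\emph{(S1) For every $B$, the total $B$-weight is preserved.}
By the chain rule, the $B$-weights of the $\ell$-th inner and outer cells add up to $I(S_B;Z_{\ell+1}\mid V,Z^\ell)$. By Lemma~\ref{lem:exhaust}, these sum to $I(S_B;Y\mid V)$.

\emph{(S2) The total weight of the inner cells is the $A$-weight of the original cell.}
Exchanging $Z$ and $Z_{\ell+1}$, and then using Lemma~\ref{lem:exhaust},
\[
\sum_{\ell\ge0}I(Z;Z_{\ell+1,A}\mid V,Z^\ell)=\sum_{\ell\ge0}I(S_A;Z_{\ell+1}\mid V,Z^\ell)=I(S_A;Y\mid V).
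\]

(a) Fix an order of the list. All weights are nonnegative, so sums may be rearranged freely. By (S1), the final weights sum to $I(Z;T)$. Also by (S1), the $A_j$-weights of the cells present just before step $j$ sum to $I(S_{A_j};T)$. By (S2), this is the total weight of the inner cells created at step $j$. By (S1) again, it is the total weight of their final descendants. These descendants are exactly the final cells whose label contains $A_j$. Averaging over the orders proves (a).

(b) Fix an order. A final cell is specified by an integer $\ell$ and an inner or outer choice at each step, and its alphabets do not depend on $P$. By induction on the steps, in a product system the triple $(Z,Y,V)$ of such a cell is the independent pair of the corresponding triples of the two factors. So its weight is additive.

The distribution of the triple is a continuous function of $P$, by the same induction and the argument used for Property~\ref{pr:cont} in Appendix~\ref{app:main}. Thus each $\Pi(\cJ)$ is lower semicontinuous. There are finitely many labels, and the atoms sum to the continuous function $I(Z;T)$. So each atom is continuous. The statement on permutations holds because we average over all orders.

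(c) Split first by $\{2\}$ and then by $\{1\}$. By (S2), the weight with label $\{\{1\},\{2\}\}$ is the total $\{1\}$-weight of the inner cells of the first step. This is $\sum_\ell r_\ell$. The other order gives the same value by Axiom~\ref{ax:sym}. The remaining three atoms are then determined by (a).

(d) By (a), a set with $I(S_A;T)=0$ belongs to no label of positive weight. A set with $I(S_A;T)=I(Z;T)$ belongs to every such label.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Each measure is a finite sum of atoms, so it inherits nonnegativity, additivity, continuity, and symmetry from Theorem~\ref{thm:multi}. Every label is counted in exactly one $\SE_K$, which gives the sum rule.

By part (a), the labels that contain $A$ have total weight $I(S_A;T)$, and the others have total weight $I(Z;T\mid S_A)$. The first three bounds follow by inclusion of the corresponding sets of labels. For $K<N$, the sum $\sum_{k\le K}\SE_k$ is the weight of the union of the sets $\{\cJ:\cJ\ni A\}$ over $1\le|A|\le K$. It therefore lies between the largest of their weights and the sum of their weights. For $K=N$ it equals $I(Z;T)$, and the last bound is immediate.
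\end{proof}

\end{document}
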